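# A Sharp Threshold for Confidence Bands of a Spline Density Estimator with Locally Cross-Validated Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density that is positive and has a Hölder derivative on $[0,1]$ is estimated by the derivative of a cubic spline interpolating the empirical distribution function. The knots have spacings of order $n^{-1/3}$. They are chosen by cross-validation, on the same sample, from a family that may be exponentially large. Suppose that the family shows at most $e^H$ patterns on each stretch of $L$ spacings, and that two members which differ at a point have a fixed proportion of well separated knots on such a stretch around it. We prove that the usual confidence band, computed as if the knots were fixed, is asymptotically exact when $H\log^2n=o(L)$. For the histogram criterion, $o(L)$ cannot be replaced by $O(L)$ at any scale $\log^2n\le L=o(n^{1/3})$.

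**Keywords:** Spline Estimator, Maximal Deviation, Cross-Validation, Inference after Selection, Gaussian Process

## 1. Introduction

Confidence bands for a probability density go back to Smirnov [1] for the histogram and to Bickel and Rosenblatt [2] for kernel estimators. Spline interpolation of the empirical distribution function was studied by Boneva, Kendall and Stefanov [3], Wahba [4] and Lii [5]. Muminov and Soatov [6] approximated the maximal deviation of the spline estimator by the maximum of a Gaussian process that does not depend on the density. Their aim was to construct a confidence band and a goodness-of-fit test. For projection estimators see Konakov, Panov and Piterbarg [7]. In the limit theorems of these papers the knots or bandwidths are nonrandom.

A single resolution parameter can be chosen from the data in several ways. Giné and Nickl [8] choose it on a separate part of the sample. Chernozhukov, Chetverikov and Kato [9] and Kang [10] use a critical value that is valid for all candidates at once. A main attraction of splines, however, is that the spacing of the knots can vary from place to place. We ask how locally it may be chosen by cross-validation (Rudemo [11]) before the uncorrected band fails.

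For the families considered below the threshold lies at $\log^2n$ knots per unit of local entropy of the family. In particular, the spacing may be tuned separately on stretches of slightly more than $\log^2 n\,\log\log n$ knots. On the other hand, a choice between just two grids on every stretch of $\log^2n$ knots already lowers the coverage.

The proof combines a bound on the expected number of nearly optimal local patterns with a decoupling inequality. The bound uses Moreau's envelope [12] and is related to the anti-concentration inequalities of Belloni, Fang and Shen [13] for differences of Gaussian maxima. The inequality uses the resampling device of Chatterjee [14]. The general idea that a stable selection rule permits inference is known; see Zrnic and Jordan [15], where stability is obtained by randomization.

Section 2 contains the construction, the theorems and the lemmas. The proofs are in Section 3.

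## 2. Results

Let $X_1,\dots,X_n$ be independent with density $f$, distribution function $F$ and empirical distribution function $F_n$. Put $N=\lfloor n^{1/3}\rfloor$, $h=1/N$, and fix $\Lambda\ge2$. A partition $\Delta=\{0=x_0<\dots<x_m=1\}$ is *regular* if all its cells have lengths in $[h/\Lambda,\Lambda h]$.

Let $S_{n,\Delta}$ be the $C^2$ cubic spline that interpolates $F_n$ at the knots $\Delta$. As in [6], its end slopes are the first and the last divided difference. Then

$$S'_{n,\Delta}(x)=\int_0^1W_\Delta(x,y)\,dF_n(y)$$

with a nonrandom kernel $W_\Delta$. Let $w$ be a Wiener process, and set

$$\sigma_\Delta^2(x)=\int_0^1W_\Delta^2(x,y)\,dy,\qquad \eta_\Delta(x)=\frac1{\sigma_\Delta(x)}\int_0^1W_\Delta(x,y)\,dw(y),$$

$$\xi_n(\Delta)=\sqrt n\max_{0\le x\le1}\frac{|S'_{n,\Delta}(x)-f(x)|}{\sigma_\Delta(x)\sqrt{f(x)}},\qquad G_\Delta(u)=P\Big(\max_{[0,1]}|\eta_\Delta|\le u\Big).$$

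Fix $\alpha\in(0,1)$ and let $u_\Delta$ be the smallest root of $G_\Delta(u)=1-\alpha$. It does not depend on $f$. The inequality $\xi_n(\Delta)\le u_\Delta$ defines a confidence band for $f$ and a test of the hypothesis $f=f_0$.

Let $K_\Delta$ be either the histogram kernel of $\Delta$ or $W_\Delta$ itself, extended by zero outside $[0,1]^2$. The cross-validation criterion is

$$CV(\Delta)=\int_0^1\Big(\int K_\Delta(x,y)\,dF_n(y)\Big)^2dx-\frac2{n(n-1)}\sum_{i\ne j}K_\Delta(X_i,X_j).$$

It is minimized over a nonrandom family $\mathcal D=\mathcal D_n$ of regular partitions. The *trace* of a partition on an interval is the set of its knots in that interval. We use the following conditions, in which $L=L_n\in[1,N]$ and $H=H_n\ge1$.

1) $f\ge C_0>0$ on $[0,1]$.

2) $f$ has on $[0,1]$ a derivative that is Hölder continuous of some order $\gamma\in(0,1]$.

3) On every interval of length $Lh$ the members of $\mathcal D$ have at most $e^H$ different traces.

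4) Let $x$ be a knot of exactly one of $\Delta,\Delta'\in\mathcal D$. Then, within distance $Lh$ of $x$, one of the two partitions has at least $L/\Lambda$ knots that are at distance at least $h/\Lambda$ from all knots of the other.

**Theorem 1.** *Let conditions 1)–4) hold, and let*

$$H\log^2n=o(L).\tag{1}$$

*If $\hat\Delta\in\mathcal D$ is any statistic with $CV(\hat\Delta)\le\min_{\mathcal D}CV+\Lambda n^{-1}\log n$, then*

$$P\big(\xi_n(\hat\Delta)\le u_{\hat\Delta}\big)\to1-\alpha .\tag{2}$$

**Corollary.** *Cut $[0,1]$ into segments of equal length $Lh$. Let $\mathcal D$ consist of all regular partitions that divide each segment into equal cells, the numbers of cells being chosen separately in the segments. Under 1) and 2), relation (2) holds for a minimizer of $CV$ if $L/(\log^2n\,\log\log n)\to\infty$.*

To show that (1) is sharp, take an integer $L\ge2$ and cut $[0,1]$ into groups of length $Lh$ and a shorter remainder. In each group use either the knots $ih$ (option $+$), or the knots $(i+\frac12)h$ together with the ends of the group (option $-$). In the remainder use the knots $ih$. The resulting family $\mathcal D^L$ satisfies 3) and 4) with bounded $H$. Let $\Phi$ be the standard normal distribution function.

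**Theorem 2.** *Let $f=1$ on $[0,1]$, let $K_\Delta$ be the histogram kernel, and let $\hat\Delta$ minimize $CV$ over $\mathcal D$.*

*(a) If $\mathcal D=\mathcal D^L$, $L/\log n\to\infty$ and $L\le\tau\log^2n$, then, with an absolute constant $c_*>0$,*

$$\limsup P\big(\xi_n(\hat\Delta)\le u_{\hat\Delta}\big)\le(1-\alpha)^{2\Phi(c_*/\sqrt\tau)}<1-\alpha .$$

*Thus, for $\mathcal D^L$ with $L/\log n\to\infty$, relation (2) holds if and only if $L/\log^2n\to\infty$.*

*(b) Let $\log^2n\le L=o(N)$. For a suitable $\Lambda$ there are families $\mathcal D$ that satisfy 3) and 4) with $H=O(L/\log^2n)$ and have $\limsup P(\xi_n(\hat\Delta)\le u_{\hat\Delta})<1-\alpha$.*

Condition 4) excludes moving knots one at a time, and we claim nothing for such searches. We also do not prove that the factor $\log\log n$ in the Corollary is necessary.

Below, $c$ and $C$ are positive constants that may depend on $f,\Lambda,\alpha$, and $n$ is large. The first lemma is due to Komlós, Major and Tusnády [16].

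**Lemma 1.** *The sample and a Wiener process $\omega$ can be defined on one probability space so that, for all $z>0$,*

$$P\Big(\sqrt n\,\sup\big|\sqrt n(F_n-F)-\omega(F)+\omega(1)F\big|>C\log n+z\Big)\le Ce^{-cz}.$$

**Lemma 2.** *Let $\Delta,\Delta'$ be regular, and let 1) and 2) hold. Put $d=0$ if $K_\Delta$ is the histogram kernel and $d=2$ if $K_\Delta=W_\Delta$.*

*(i) On a product of two cells, $K_\Delta$ is a polynomial of degree at most $d$ in $x$ and is constant in $y$. Also $|K_\Delta(x,y)|\le CNe^{-cN|x-y|}$. The operator $K_\Delta$ reproduces constants, and also the splines of degree $d$ with simple knots $\Delta$ that vanish on the two end cells.*

*(ii) If $\Delta$ and $\Delta'$ have the same trace on $[x-rh,x+rh]$, then $\sup_y|K_\Delta(x,y)-K_{\Delta'}(x,y)|\le CNe^{-cr}$.*

*(iii) $cN\le\sigma_\Delta^2\le CN$, and $|W_\Delta f-f|(x)\le C(h^{1+\gamma}+he^{-cN\min(x,1-x)})$.*

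**Lemma 3.** *Let $\Delta$ be regular, let $I\subset[0,1]$ be an interval of length at least $h$, and let $u,\varepsilon>0$. Then*

$$P\big(\max_I|\eta_\Delta|>u\big)\le CN|I|e^{-u^2/2},\qquad G_\Delta(u+\varepsilon)-G_\Delta(u)\le C\varepsilon\sqrt{\log n}.$$

*If $\log N\le u^2\le4\log N$, then $G_\Delta(u)\le Ce^{u^2/2}/N$. In particular $u_\Delta^2=2\log N+O(1)$.*

For the next lemma let $Z$ be a standard normal vector in a Euclidean space and $\Pi$ an orthogonal projection. Consider finitely many functions

$$Q_a(z)=c_a+2\langle b_a,z\rangle+\langle z,M_az\rangle$$

with symmetric $M_a$. Put $\nabla Q_a=2\Pi(b_a+M_az)$ and $Y_a=\langle z,\nabla Q_a\rangle-2\operatorname{tr}\Pi M_a$. Let the indices be split into classes, and let $\nu(z)$ be the number of classes that contain an $a$ with $Q_a(z)\ge\max_bQ_b(z)-t$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

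**Lemma 4.** *Let $s>0$ and $4s\max_a\|M_a\|\le1$. Suppose that on a Borel set $\Gamma$*

$$s|\nabla Q_a-\nabla Q_b|^2>4t\quad\text{for }a,b\text{ in different classes},$$

$$sY_a+s^2\big(|\nabla Q_a|^2+4\|\Pi M_a\|_{HS}^2\big)\le\varepsilon\quad\text{for all }a.$$

*Then $E\,\nu(Z)1_\Gamma(Z)\le e^\varepsilon$.*

Finally, let $w=(w_1,\dots,w_J)$ have independent components, and let $w'$ be an independent copy. Let $w^S$ be $w$ with the components in $S$ taken from $w'$. Let $a(w)$ be a measurable function with finitely many values. For each value $a$ let $I_j(a,w)\in\{0,1\}$ depend on $w$ only through $w_{j-1},w_j,w_{j+1}$, and put $\mathcal V(a,w)=\{j:I_j(a,w)=1\}$.

**Lemma 5.** *Let $k\ge3$. Let $\varrho$ be the probability that, for some set $S$ of at most $k$ consecutive indices, $\mathcal V(a(w^S),w)\ne\mathcal V(a(w),w)$ or $\mathcal V(a(w^S),w')\ne\mathcal V(a(w),w')$. Then*

$$\big|P(\mathcal V(a(w),w)=\emptyset)-P(\mathcal V(a(w),w')=\emptyset)\big|\le\varrho+2/k .$$

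We also use the standard Gaussian (Hanson–Wright) bound: if $Y=\langle b,Z\rangle+\langle Z,MZ\rangle$, then

$$P(|Y-EY|>y)\le2\exp\Big\{-c\min\Big(\frac{y^2}{|b|^2+\|M\|_{HS}^2},\frac y{\|M\|}\Big)\Big\}.\tag{3}$$

## 3. Proofs of the Main Results

**Proof of Lemma 2.** The histogram case is immediate. For the spline, let $h_k=x_k-x_{k-1}$, let $\bar y_k$ be the divided differences of the data, and let $m_k$ be the slopes at the knots. With $\lambda_k=h_{k+1}/(h_k+h_{k+1})$,

$$\lambda_km_{k-1}+2m_k+(1-\lambda_k)m_{k+1}=3\lambda_k\bar y_k+3(1-\lambda_k)\bar y_{k+1},\qquad m_0=\bar y_1,\quad m_m=\bar y_m.$$

At the point $x_{k-1}+rh_k$, $0\le r\le1$, the derivative of the spline is

$$(1-r)(1-3r)m_{k-1}+r(3r-2)m_k+6r(1-r)\bar y_k.$$

Solve the diagonally dominant system by its Neumann series. The $j$th term of $m_k$ involves only cells within $j+1$ steps of $x_k$, and its coefficients have absolute sum at most $C2^{-j}$. This gives the form of the kernel and the bounds in (i) and (ii). The primitive of a constant, or of a quadratic spline vanishing on the end cells, satisfies the end conditions. It is therefore its own interpolant.

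The bounds on $\sigma_\Delta$ follow from (i), $\int W_\Delta(x,y)\,dy=1$ and the Cauchy–Schwarz inequality. Let $\beta_k$ be the quadratic B-splines and $\vartheta_k$ their Greville points, so that $z-x=\sum_k(\vartheta_k-x)\beta_k(z)$ (see [17]). All terms of this sum except a bounded number at the two ends are reproduced. Hence Taylor's expansion of $f$ at $x$ gives the last bound. ∎

**Proof of Lemma 3.** The curve $\phi_x=W_\Delta(x,\cdot)/\sigma_\Delta(x)$ on the unit sphere of $L^2$ is continuous and piecewise smooth, with speed at most $CN$. The first bound follows from Rice's formula [18]. It implies $E\max|\eta_\Delta|\le C\sqrt{\log n}$.

By [9, Corollary 2.1], for a separable centred Gaussian process $X$ with unit variance,

$$\sup_uP\big(|\sup|X|-u|\le\varepsilon\big)\le4\varepsilon\,(E\sup|X|+1).$$

This gives the second bound.

Let $x,y\in[\frac13,\frac23]$. Put $g=\sum(\vartheta_k-x)\beta_k$, the sum being over the B-splines that do not vanish at $x$ or do not vanish at $y$. Then $\langle\phi_y-\phi_x,g\rangle=(y-x)/\sigma_\Delta(y)$ and $\|g\|_2\le C(h+|x-y|)\sqrt h$. Hence the correlation $r=\langle\phi_x,\phi_y\rangle$ satisfies

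$$1-r\ge c\min(1,N^2|x-y|^2),\qquad |r|\le Ce^{-cN|x-y|}.$$

Let $Y$ count the points of a grid of mesh $h/u$ in $[\frac13,\frac23]$ at which $\eta_\Delta>u$. Then $\mu=EY\asymp Ne^{-u^2/2}$. A joint exceedance at $x$ and $y$ implies $\eta_\Delta(x)+\eta_\Delta(y)>2u$, so its probability is at most $(1-\Phi(u))e^{-u^2(1-r)/4}$. The pairs with $|x-y|\le h\log^2n$ thus contribute at most $C\mu$ to $\operatorname{Var}Y$. For any other pair the covariance of the indicators is at most $|r|\le n^{-10}$. Chebyshev's inequality gives $P(Y=0)\le C/\mu$. ∎

**Proof of Lemma 4.** Define

$$\Psi_a(z)=z+s\nabla Q_a(z),\qquad \tilde Q_b(y)=\min_{z:\ z-y\in\operatorname{ran}\Pi}\Big\{Q_b(z)+\frac{|z-y|^2}{2s}\Big\}.$$

The function in braces is strictly convex on this affine space, with Hessian at most $2/s$. If $y=\Psi_a(z)$, its gradient at $z$ is $\nabla Q_b(z)-\nabla Q_a(z)$. So $z$ is the minimizer for $b=a$. For any other $b$, one gradient step from $z$ shows that

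$$\tilde Q_a(y)-\tilde Q_b(y)\ge Q_a(z)-Q_b(z)+\frac s4|\nabla Q_a(z)-\nabla Q_b(z)|^2.\tag{4}$$

Order the indices. Let $\Gamma_a$ be the set of $z\in\Gamma$ at which $a$ is the first maximizer within its class and $Q_a\ge\max_bQ_b-t$. Then $\nu1_\Gamma=\sum_a1_{\Gamma_a}$. By (4), $a$ is the first maximizer of $b\mapsto\tilde Q_b$ at every point of $\Psi_a(\Gamma_a)$. These images are therefore disjoint.

The map $\Psi_a$ is an affine bijection. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$P(Z\in\Psi_a(\Gamma_a))=E\,1_{\Gamma_a}\det(I+2s\Pi M_a\Pi)\,e^{-s\langle Z,\nabla Q_a\rangle-s^2|\nabla Q_a|^2/2}\ge e^{-\varepsilon}P(Z\in\Gamma_a).$$

Sum over $a$. ∎

**Proof of Lemma 5.** Fix a residue $r$ modulo $k$ and discard the $I_j$ with $j\equiv r$ or $j\equiv r+1$. Cut the index set after each $j\equiv r$, into runs $S_1,S_2,\dots$ Let $\chi_i(a,w)$ indicate that a retained $I_j$ with $j\in S_i$ equals 1. It depends only on the components in $S_i$. Put

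$$P_i(a)=\prod_{l<i}(1-\chi_l(a,w'))\prod_{l>i}(1-\chi_l(a,w)),\qquad a=a(w),\quad a_i=a(w^{S_i}).$$

By telescoping, the difference of the two probabilities for the retained indicators is

$$D_r=E\sum_iP_i(a)\big[\chi_i(a,w')-\chi_i(a,w)\big].$$

Exchanging the components of $w$ and $w'$ in $S_i$ preserves the joint law. Hence

$$D_r=E\sum_i\big[P_i(a)\chi_i(a,w')-P_i(a_i)\chi_i(a_i,w')\big]=E\sum_i\big[P_i(a_i)\chi_i(a_i,w)-P_i(a)\chi_i(a,w)\big].$$

All brackets vanish outside the event that defines $\varrho$. Moreover, each of the sums $\sum_iP_i(a)\chi_i(a,w')$ and $\sum_iP_i(a)\chi_i(a,w)$ is at most 1. The first expression gives $D_r\le\varrho$, and the second gives $D_r\ge-\varrho$.

A nonempty set $\mathcal V$ is discarded entirely for at most two residues $r$. So, on average over $r$, discarding increases each of the two probabilities by an amount in $[0,2/k]$. ∎

**Proof of Theorem 1.**

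*Step 1. A Gaussian model for the criterion.* Let $T_i=[(i-1)h,ih]$ and $o_i(U)=h^{-1/2}\sup_{x,y\in T_i}|U(x)-U(y)|$. Integration by parts gives

$$\Big|\int_{T_i}g\,dU\Big|\le\sqrt h\,o_i(U)\,\big(\sup_{T_i}|g|+\operatorname{var}_{T_i}g\big).\tag{5}$$

For a piecewise polynomial of bounded degree with a bounded number of pieces, the variation is at most $C$ times the supremum. Bounds obtained from (5) are pathwise, so they hold for all regular partitions at once.

Take $\omega$ from Lemma 1 and put $V=\omega(F)$. Define the Wiener process $w$ on $[0,1]$ by $dV=\sqrt f\,dw$, and construct all $\eta_\Delta$ from it. By (5), $o_i(V)\le Co_i(w)$.

Put $\ell=\lceil\log n\rceil$. Join the $T_i$ into consecutive blocks $B_1,\dots,B_J$ of $\ell$ intervals each, the last possibly shorter. Let $\Omega$ be the set of paths with

$$\sum_{T_i\subset B_j}o_i^2(w)\le C\log n\quad\text{for all }j.$$

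The $o_i(w)$ are independent and uniformly sub-Gaussian, so $P(w\notin\Omega)\le n^{-2}$ for a suitable $C$. On $\Omega$ we have $\sum_io_i(w)\le CN$.

Write $\sqrt nF_n=\varkappa F+V+R$, where $\varkappa=\sqrt n-\omega(1)$. With probability tending to 1,

$$w\in\Omega,\qquad|\omega(1)|\le\sqrt{\log n},\qquad\max_io_i(R)\le Ch\log n.\tag{6}$$

We work on this event. For $K=K_\Delta$ put

$$A_\Delta=K+K^*-K^*K=I-(I-K)^*(I-K),$$

$$e_\Delta=f-Kf,\qquad g_\Delta=\sqrt n\,(I-K^*)e_\Delta=\sqrt n\,(f-A_\Delta f).$$

By Lemma 2, $|e_\Delta|\le Ch$, and the supremum and variation of $g_\Delta$ on each $T_i$ are at most $C\sqrt N$. The kernel of $A_\Delta$ is piecewise polynomial and bounded by $CNe^{-cN|x-y|}$. With $q(U,U')=\iint A_\Delta\,dU\,dU'$, inequality (5) gives

$$\Big|\int g_\Delta\,dU\Big|\le C\sum_io_i(U),\qquad|q(U,U')|\le C\sum_{i,j}e^{-c|i-j|}o_i(U)o_j(U').\tag{7}$$

Direct calculation shows that

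$$-n\,CV(\Delta)=q(\sqrt nF_n,\sqrt nF_n)+\frac{2n}{n-1}\iint K\,dF_n\,dF_n-\frac{2n}{n-1}\int K(x,x)\,dF_n(x).$$

The second term is $O(1)$, because $o_i(F_n)\le C\sqrt h$. By (5), the third differs from its expectation by $O(N^{3/2}/\sqrt n)=O(1)$. With $U=V+R$, the first term equals

$$\Theta-\varkappa^2\|e_\Delta\|_2^2-\frac{2\varkappa}{\sqrt n}\int g_\Delta\,dU+q(U,U),\qquad\Theta=\varkappa^2\|f\|_2^2+2\varkappa\int f\,dU,$$

where integrals and norms are over $[0,1]$. By (6) and (7), replacing $\varkappa$ by $\sqrt n$ outside $\Theta$ costs $o(1)$, and replacing $U$ by $V$ outside $\Theta$ costs at most $C\log n$. Thus, with nonrandom $c_\Delta$,

$$\max_\Delta|-n\,CV(\Delta)-\Theta-Q_\Delta(w)|\le C\log n,\qquad Q_\Delta(w)=c_\Delta-2\int g_\Delta\,dV+q(V,V).\tag{8}$$

Suppose that $w,\tilde w\in\Omega$ have the same increments outside one block. Apply (7) to $V-\tilde V$ and $V+\tilde V$, and use the Cauchy–Schwarz inequality block by block. This gives

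$$\max_\Delta|Q_\Delta(w)-Q_\Delta(\tilde w)|\le C\log n.\tag{9}$$

*Step 2. A local model for the deviation.* By (5), (6) and Lemma 2,

$$\max_\Delta\max_x\Big|\frac{\sqrt n\,(S'_{n,\Delta}-W_\Delta f)}{\sigma_\Delta\sqrt f}-\eta_\Delta\Big|\le C\sqrt{h\log n}.$$

The three sources of error are $R$, the term $\omega(1)F$, and the replacement of $f(y)$ by $f(x)$. This is the decomposition of [6], made uniform in the knots.

By Lemma 2(iii), the standardized bias is at most $C$ everywhere, and at most $n^{-c}$ at distance at least $\ell h$ from the ends. Within distance $\ell h$ of the ends, the bound $|\eta_\Delta(x)|\le C\sum_ie^{-c|Nx-i|}o_i(w)$ shows that all the $\eta_\Delta$ are simultaneously $O_P(\sqrt{\log\ell})$. Hence, with probability tending to 1, for all $\Delta$,

$$\Big|\max\big(\xi_n(\Delta),\sqrt{\log N}\big)-\max\big(\max|\eta_\Delta|,\sqrt{\log N}\big)\Big|\le n^{-c}.\tag{10}$$

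Let $B_j^+=B_{j-1}\cup B_j\cup B_{j+1}$. For each trace on $B_j^+$ fix one member of $\mathcal D$ that has it. If $\Delta'$ is the member fixed for the trace of $\Delta$, put

$$\zeta_j(\Delta,w)=\max_{x\in B_j}\frac1{\sigma_{\Delta'}(x)}\Big|\int_{B_j^+}W_{\Delta'}(x,y)\,dw(y)\Big|,\qquad\zeta=\max_j\zeta_j.$$

Thus $\zeta_j$ depends only on the trace of $\Delta$ and the increments of $w$ on $B_j^+$. By Lemma 2 and (5), on $\Omega$,

$$\big|\zeta_j(\Delta,w)-\max_{B_j}|\eta_\Delta|\big|\le n^{-c}.\tag{11}$$

Let $\tilde G_\Delta$ be the distribution function of $\zeta(\Delta,w)$. By Lemma 3, $\sup|\tilde G_\Delta-G_\Delta|\le n^{-c}$.

*Step 3. Nearly optimal traces.* Put

$$\mathcal N_t(w)=\{\Delta\in\mathcal D:Q_\Delta(w)\ge\max_{\mathcal D}Q(w)-t\}.$$

Let $\nu_j(t,w)$ be the number of traces on $B_j^+$ of members of $\mathcal N_t(w)$. We claim that

$$\max_jE\,\nu_j(t,w)\to1\qquad\text{if }1\le t=O(\log n).\tag{12}$$

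The family $\mathcal D$ is finite, with $|\mathcal D|\le e^{2N}$ by 3) and (1). So the $Q_\Delta$ have the form required in Lemma 4. The vector $Z$ is the restriction of the white noise $dw$ to a finite-dimensional subspace of $L^2$, which we take invariant under multiplication by the $1_{T_i}$. Here $b_\Delta=-\sqrt f\,g_\Delta$ and $M_\Delta=\sqrt f\,A_\Delta\sqrt f$.

The classes are the traces on $B_j^+$. Let $\mathcal U$ be the union of the $T_i$ within distance $Lh$ of $B_j^+$, and let $\Pi$ be multiplication by $1_{\mathcal U}$. The bounds of Step 1 give

$$\|M_\Delta\|\le C,\qquad\|\Pi M_\Delta\|_{HS}^2+|\Pi b_\Delta|^2\le CL.\tag{13}$$

Let $\Delta,\Delta'$ lie in different classes. By 4), after exchanging them if necessary, $\Delta$ has $cL$ B-splines $v$ of degree $d$ with the following properties. They have unit $L^2$ norm and disjoint supports in $\mathcal U$, and they vanish on the end cells. Each starts at a knot that is at distance at least $h/\Lambda$ from $\Delta'$.

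At that knot $v^{(d)}$ has a jump of size at least $ch^{-d-1/2}$, whereas $K_{\Delta'}v$ is one polynomial of degree at most $d$ on its $h/\Lambda$-neighbourhood. Since $K_\Delta v=v$,

$$\langle v,(A_\Delta-A_{\Delta'})v\rangle=\|v-K_{\Delta'}v\|_2^2\ge c.$$

Together with 1), this shows that $D=2\Pi(M_\Delta-M_{\Delta'})$ has $\|D\|_{HS}^2\ge cL$. For every vector $b$,

$$Ee^{-|DZ+b|^2}\le\det(I+2D^*D)^{-1/2}\le e^{-cL}.$$

By (1) we can choose $x=x_n$ with $H=o(x)$ and $x=o(L/t^2)$. The last bound, (3) and (13) show that each of the inequalities

$$|\nabla Q_\Delta-\nabla Q_{\Delta'}|^2\ge cL,\qquad|\nabla Q_\Delta|^2\le CL,\qquad Y_\Delta\le\sqrt{Lx}\tag{14}$$

fails with probability at most $Ce^{-cx}$. The first is asserted only for different classes.

By 3), there are at most $e^{CH}$ traces on the $Lh$-neighbourhood of $\mathcal U$. Choose a representative of each. By Lemma 2(i),(ii) and $L\ge\log^2n$, the values of $\Pi M_\Delta$ and $\Pi b_\Delta$ differ from those of the representative by at most $n^{-1}$, in Hilbert–Schmidt and Euclidean norm respectively. By (3), all the $Y_\Delta$ and $\nabla Q_\Delta$ are then within 1 of those of their representatives, except with probability $C|\mathcal D|e^{-cn}$.

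Consequently (14), with adjusted constants and $2\sqrt{Lx}$ in the last inequality, holds for all partitions on a set $\Gamma$ with $P(\Gamma^c)\le Ce^{CH-cx}$. Apply Lemma 4 with $s=Ct/L$, and use $\nu_j\le e^H$ outside $\Gamma$. We obtain

$$E\nu_j\le\exp\big(Ct\sqrt{x/L}\big)+Ce^{CH-cx}\to1.$$

As $\nu_j\ge1$, this proves (12).

*Step 4. Nearly optimal partitions have the same exceedances.* Fix $k\ge3$ and a small $\delta>0$. Let $w',w''$ be independent copies of $w$, and let $a(w)$ be the first maximizer of $Q_\Delta(w)$.

Take $t=Ck\log n$ so large that two things hold. First, $\hat\Delta\in\mathcal N_t(w)$ on the event (6); this is possible by (8). Second, if $w,w',w''\in\Omega$, replacing at most $k$ blocks of $w$ by those of $w'$ or $w''$ changes every $Q_\Delta$ by at most $t/2$; this is possible by (9).

By Lemma 3 there is a grid $v_0<\dots<v_p$ of mesh $\delta/\sqrt{\log N}$, with $p\le C/\delta$ and $v_0^2=2\log N+O(1)$, such that for all $\Delta$ and $j$

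$$\tilde G_\Delta(v_0)\le\frac{1-\alpha}2,\qquad\tilde G_\Delta(v_p)\ge1-\frac\alpha2,\qquad P(\zeta_j(\Delta,w)>v_0)\le\frac CJ .$$

Between neighbouring grid points $\tilde G_\Delta$ increases by at most $C_1\delta$.

Call $j$ *unsettled* if $\nu_j(t,w)\ge2$. Let $\mathcal B$ be the event that, for some unsettled $j$ and some $\Delta\in\mathcal N_t(w)$, one of $\zeta_j(\Delta,w)$ and $\zeta_j(\Delta,w')$ exceeds $v_0$.

Let $w^j$ be $w$ with its increments on $B_j^+$ taken from $w''$. If $w,w',w''\in\Omega$, then $\mathcal N_t(w)\subset\mathcal N_{2t}(w^j)$. The process $w^j$ is independent of all the variables $\zeta_j(\Delta,w)$ and $\zeta_j(\Delta,w')$. A union bound over $j$ and over the traces on $B_j^+$ gives

$$P(\mathcal B)\le3n^{-2}+\sum_j\frac CJ\,E\big[\nu_j(2t,w^j);\ \nu_j(2t,w^j)\ge2\big].$$

Since $\nu1_{\{\nu\ge2\}}\le2(\nu-1)$, (12) yields $P(\mathcal B)\to0$.

We must also control the critical value, which depends on the whole partition. Let $\rho$ be the proportion of unsettled blocks. By (12), $E\rho\to0$. Members of $\mathcal N_t(w)$ share the function $\zeta_j$ on every other block. Hence their values $\tilde G_\Delta(v_i)$ differ by at most $C\rho$.

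For $\beta\in(\frac{1-\alpha}2,1-\frac\alpha2)$ let $v(\Delta)$ be the first grid point with $\tilde G_\Delta(v)\ge\beta$. Then

$$\beta\le\tilde G_\Delta(v(\Delta))\le\beta+C_1\delta.\tag{15}$$

The function $v(\cdot)$ is constant on $\mathcal N_t(w)$ unless $\beta$ is within $C\rho$ of one of the numbers $\tilde G_{a(w)}(v_i)$. Average over $\beta$ in any prescribed interval of length $\delta$. We find a nonrandom $\beta=\beta_n$ in that interval for which this exception has probability at most $C\delta^{-2}E\rho\to0$.

Put $I_j(\Delta,w)=1\{\zeta_j(\Delta,w)>v(\Delta)\}$. With probability tending to 1, each of the sets $\mathcal V(\Delta,w)$ and $\mathcal V(\Delta,w')$ is the same for all $\Delta\in\mathcal N_t(w)$. With probability tending to 1, $\mathcal N_t(w)$ also contains $\hat\Delta$, $a(w)$ and all the $a(w^S)$ of Lemma 5. That lemma, applied to the increments on the blocks, gives

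$$\big|P\big(\zeta(\hat\Delta,w)\le v(\hat\Delta)\big)-E\,\tilde G_{a(w)}(v(a(w)))\big|\le2/k+o(1).\tag{16}$$

Choose $\beta\in[1-\alpha+\delta,1-\alpha+2\delta]$. By (15) and Lemma 3, $v(\Delta)\ge u_\Delta+c\delta/\sqrt{\log n}$ for all $\Delta$. Now (10), (11), (15) and (16) give

$$\limsup P(\xi_n(\hat\Delta)\le u_{\hat\Delta})\le1-\alpha+(C_1+2)\delta+2/k.$$

The choice $\beta\in[1-\alpha-(C_1+2)\delta,\,1-\alpha-(C_1+1)\delta]$ gives the corresponding lower bound in the same way. Let $k\to\infty$ and $\delta\to0$. ∎

**Proof of the Corollary.** Condition 3) holds with $H=O(\log L)$, so (1) is satisfied. Suppose that two partitions have $m>m'$ cells in some segment. As $i$ runs from 1 to $m$, the fractional parts of $im'/m$ are equidistributed over the multiples of $1/q$ for some $q\ge2$. At least a third of them lie in $[\frac14,\frac34]$. So 4) holds with $4\Lambda$ in place of $\Lambda$. ∎

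**Proof of Theorem 2.** We use subfamilies of $\mathcal D^{L_0}$. For (a), $L_0=L$ and the subfamily is the whole family.

For (b), take $L_0=\lfloor\epsilon\log^2n\rfloor$ with a small $\epsilon$, and join the groups into windows of $r=\lfloor L/L_0\rfloor$ groups. In each window allow the sign vectors from a maximal subset of $\{\pm1\}^r$ with pairwise Hamming distances greater than $\delta r$. Groups outside complete windows get the option $+$. Then 4) holds with $\Lambda$ depending on $\delta$, and 3) holds with $H\le CL/(\epsilon\log^2n)$. By maximality, every sign vector is within distance $\delta r$ of an allowed one.

In (a), call each group a window. In both cases the windows contain $m$ groups in all and cover a set of length $1-o(1)$.

Since $f=1$, we have $Q_\Delta=\text{const}+\frac12\sum_ia_iD_i$, where $a_i=\pm1$ is the option in group $i$. The variable $D_i$ is a bounded constant, plus the sum of the squared standardized increments of $w$ over the cells of option $+$, minus the same sum for option $-$. The $D_i$ are independent and identically distributed. Each is a quadratic form with eigenvalues in $[-1,1]$, mean $O(1)$ and variance $2L_0+O(1)$. So $D_i/\sqrt{2L_0}$ is asymptotically standard normal.

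The criterion is additive over windows. The estimates leading to (8), summed over one window only, show that on the event (6) the selected signs maximize $\frac12\sum a_iD_i$ in every window up to an error

$$C(1+Lh\log n).\tag{17}$$

The *core* of a group is obtained by removing $7\ell$ cells at each end; for option $-$ we shift it by $h/2$. The Neumann series of Lemma 2 also defines the spline kernel of the uniform grid on the whole line. Let $\phi_x^\pm$ be this kernel for the grid of option $\pm$, restricted to the cell of $x$ and $\ell$ cells on each side, and normalized in $L^2$. On $\Omega$, $\int\phi_x^{a_i}dw$ differs from $\eta_\Delta(x)$ by at most $n^{-c}$ on the core of group $i$.

Put $\bar u=\max_{\mathcal D}u_\Delta$. Let $E_i^\pm$ be the event that $|\int\phi_x^\pm dw|>\bar u+1/\log n$ somewhere on that core. These events have a common probability $p$. Apply Lemma 3 to a partition attaining $\bar u$. The complement of the cores has length $o(1)$ and is negligible, so

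$$(1-p)^m\to1-\alpha,\qquad p\asymp L_0/N.\tag{18}$$

By (10), up to an event of probability $o(1)$, the band misses $f$ whenever $E_i^{a_i}$ occurs for a selected sign $a_i$.

We show that an exceedance favours its own option. There is an absolute constant $c_1>0$ such that, uniformly in $y$,

$$P(E_i^\pm,\ \pm D_i\le y)\le p\Big\{\Phi\Big(\frac{y-c_1\log n}{\sqrt{2L_0}}\Big)+o(1)\Big\}.\tag{19}$$

Consider the sign $+$; the other case is the same. Cut the core into pieces of $\ell$ cells. Let $E_{(j)}$ be the event of an exceedance in piece $j$, and put

$$E'_{(j)}=E_{(j)}\setminus(E_{(j-1)}\cup E_{(j-2)}\cup E_{(j-3)}).$$

The events $E'_{(j)}$ cover $E_i^+$. Since $E_{(j)}$ is independent of the exceedances in the pieces up to $j-4$, decomposing according to the first exceedance gives $\sum_jP(E_{(j)}')\le p/(1-p)$, provided $E'_{(j)}$ is also independent of them. To secure this, enlarge the three subtracted events to the six events $E_{(j-1)},\dots,E_{(j-6)}$ and argue as follows. The event $E'_{(j)}$ so defined is contained in $E_{(j)}$, and it fails to be the first exceedance only if there is an exceedance in a piece up to $j-7$. Therefore

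$$\sum_jP(E'_{(j)})\le p+p\sum_jP(E_{(j)})=p(1+o(1)),$$

because $\sum_jP(E_{(j)})\le CL_0/N$ by Lemma 3. We use this second definition of $E'_{(j)}$ from now on.

Write $D_i=D'+D''$, where $D'$ collects the terms from the cells of the group within distance $8\ell h$ of piece $j$. Then $D''$ is independent of $E'_{(j)}$. As $\ell=o(L_0)$, $D''/\sqrt{2L_0}$ is asymptotically standard normal, uniformly in $j$. It remains to bound $P(E_{(j)},\,D'<c_1\log n)$.

On $\Omega$, the event $E_{(j)}$ implies $|\int\phi_x^+dw|>\bar u$ at one of $O(\log^3n)$ fixed points $x$. For each of them this has probability at most $C/N$. Fix such a point. Write $\phi=\phi_x^+$, $D'=\langle Z,MZ\rangle$ and $Z=z\phi+Z'$, where $z=\langle\phi,Z\rangle$. Here $\|M\|\le1$, $\|M\|_{HS}^2\le C\ell$ and $|\operatorname{tr}M|\le C$.

Let $\phi_k$ be the coordinates of $\phi$ in the orthonormal basis of cell indicators of option $+$. Its coordinates along those of option $-$ are $(\phi_k+\phi_{k+1})/2$. Hence

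$$\langle\phi,M\phi\rangle=\frac14\sum_k(\phi_{k+1}-\phi_k)^2\ge c_0>0,$$

because $\phi$ is a unit vector with uniformly exponentially decaying coordinates. Given $z$ with $|z|>\bar u$, inequality (3) applied to $Z'$ shows that $D'\ge c_0z^2/2\ge c_1\log n$, except with probability $n^{-c}$. The total contribution of these exceptions, and of $\Omega^c$, is $o(p)$. This proves (19).

(a) By (17), the sign $\pm$ is selected in group $i$ whenever $\pm D_i>C$. By (19), the disjoint events $E_i^+\cap\{D_i>C\}$ and $E_i^-\cap\{D_i<-C\}$ have total probability at least $2p\{\Phi(c_1/\sqrt{2\tau})-o(1)\}$. The groups are independent, so (18) gives the stated bound with $c_*=c_1/\sqrt2$. The argument applies along subsequences. Together with Theorem 1, this proves the equivalence.

(b) In the window of group $i$, consider the best value of $\frac12\sum a_lD_l$ with $a_i=+$ minus the best value with $a_i=-$. It has the form $D_i-\theta_i$, where $\theta_i\in[-\infty,\infty]$ is independent of the increments of $w$ in group $i$.

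The exact maximizer minimizes the loss $\sum_l|D_l|1\{a_l\ne\operatorname{sign}D_l\}$ over the window. Comparison with the allowed vector nearest to $(\operatorname{sign}D_l)$ shows that its expected loss is at most

$$E\Big(\delta r\sum_lD_l^2\Big)^{1/2}\le Cr\sqrt{\delta L_0}.$$

Given $|\theta_i|\ge\sqrt{L_0}$, the expected loss in group $i$ is at least $c\sqrt{L_0}$, by the asymptotic normality of $D_i$. Therefore

$$\frac1m\sum_iP\big(|\theta_i|\ge\sqrt{L_0}\big)\le C\sqrt\delta,$$

with an absolute constant $C$.

The error (17) is $o(\sqrt{L_0})$, since $L=o(N)$. So the sign $\pm$ is selected whenever $|\theta_i|<\sqrt{L_0}$ and $\pm D_i>2\sqrt{L_0}$. The probability that $E_i^+\cup E_i^-$ occurs for some $i$ with $|\theta_i|\ge\sqrt{L_0}$ is at most $2pm\,C\sqrt\delta$. By (18) and (19),

$$\limsup P(\xi_n(\hat\Delta)\le u_{\hat\Delta})\le(1-\alpha)^{2\Phi(c_1/\sqrt{2\epsilon}-\sqrt2)}+C\sqrt\delta\,|\log(1-\alpha)|.$$

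The right side is less than $1-\alpha$ for small $\epsilon$ and $\delta$. ∎
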